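# First-Price Auctions Are Asymptotically Worst-Case Optimal for Autobidders with Outside Options

Claude

*Autonomous unpublished manuscript*

**Abstract.** When quasi-linear (QL) and value-maximizing (VM) advertisers compete for sponsored slots, the generalized first-price auction (GFP) is known to keep a 0.4569 fraction of the optimal welfare. We ask whether any other mechanism is more robust. We allow randomized and asymmetric mechanisms with arbitrary messages. We require only that payments are nonnegative, that abstaining is free, and that certain simple entry games have equilibria.

Our main result concerns advertisers who may take their campaigns elsewhere. GFP still guarantees 0.4569 at every coarse correlated equilibrium, and no such mechanism for $N$ advertisers guarantees more than $0.4569+O(1/N)$, even at Nash equilibria with fixed valuations. With correlated stochastic valuations, the barrier persists without outside options in two forms. It holds for mechanisms that rank by bid and ignore zero bids when pricing, and it holds for guarantees that degrade one-for-one with regret. We also show that no single-item mechanism is asymptotically smoother than the first-price auction. Finally, we consider large markets with positive outside options and independent valuations, in which each advertiser values her ads equally. In every such market, GFP asymptotically guarantees as much revenue as any finite anonymous mechanism tailored to that market.

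**Key words:** autobidding; first-price auctions; price of anarchy; outside options; revenue guarantees

## 1. Introduction

An advertiser on a shopping platform hands a target to an autobidder, which then competes on her behalf for the sponsored slots on each results page. Some advertisers want profit. Others want as much traffic as their return-on-investment (ROI) constraint permits. The platform must commit to an auction without knowing which advertiser is which, or which equilibrium they will reach.

Galgana, Golrezaei, and Teng (2026), henceforth GGT, ask how such a platform should allocate and price its slots. They compare GFP with the generalized second-price (GSP) and Vickrey–Clarke–Groves (VCG) mechanisms. GFP keeps a $\rho\approx0.4569$ fraction of the optimal welfare, while the other two can lose nearly everything.

A comparison of three formats leaves the design problem open. A platform could blend first and second prices, set reserves, run lotteries, charge losers, or request richer reports. The known general barrier is $1/2$ (Liaw et al. 2023), which leaves room for any of these to beat GFP. We therefore ask:

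*Is the loss of GFP a flaw of first-price payments, or must every robust autobidding mechanism incur it?*

**Model overview.** We use the sponsored shopping model of GGT, with multi-item demand and mixed objectives, and make two additions.

- (i) *General mechanisms.* The platform chooses the messages, a randomized allocation rule, and nonnegative payments. An advertiser can always abstain for free. A mechanism without equilibria meets every guarantee vacuously, so we require certain simple games to have equilibria. We call such mechanisms *playable*. Every mechanism with finitely many messages is playable, as are GFP, GSP, and VCG.
- (ii) *Outside options.* An advertiser may run her campaign elsewhere. The value she obtains there counts toward her objective, her ROI constraint, and welfare.

### 1.1. Contributions

We determine the best price of anarchy (PoA) over playable mechanisms up to $O(1/N)$. The guarantees for GFP in Table 1 hold at every coarse correlated equilibrium (CCE). The barriers use only independent strategies.

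**Table 1. Guarantees and matching barriers ($N\ge100$ in the first three rows)**

| Setting | GFP | Barrier | Mechanisms covered | Result |
|---|---|---|---|---|
| Welfare, outside options | $\rho$ | $\rho+36/N$ | Playable | Thm. 1 |
| Welfare plus regret, stochastic valuations, no outside options | $\rho$ (GGT) | $\rho+36/N$ | Playable | Thm. 2 |
| Welfare, stochastic valuations, no outside options | $\rho$ (GGT) | $\rho+36/N$ | Playable and rank-based | Thm. 2 |
| Revenue in an $r$-fold market (Section 5.3) | $\Pi-O(1/r)$ | $\Pi+O(1/r)$ | Finite and anonymous | Thm. 3 |

**GFP is optimal for welfare.** With outside options, every playable mechanism has an exact Nash equilibrium whose welfare ratio is at most $\rho+36/N$. This holds for every number of slots and every vector of click-through rates, with fixed valuations. We assume no monotonicity or anonymity.

**The tradeoff between the two populations is also optimal.** A platform might promise different fractions of the optimal values of QL and VM advertisers. For every VM fraction in $[0,1/2]$, GFP delivers the largest possible QL fraction, again up to $36/N$.

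### 1.2. Relationship to Prior Work and Technical Contributions

The constant $\rho$ is due to Deng et al. (2024). Its known tight examples let VM advertisers spend ROI slack to block a more valuable QL advertiser. We keep that structure. However, those examples use bid distributions computed from the first-price payment rule, and an arbitrary mechanism offers no such formula.

Our main idea is to let the mechanism produce its own bad example. We run it among many identical QL advertisers, each of whom enters with small probability. In equilibrium, entry is no better than leaving for some advertiser. Revenue is limited, because the page sometimes goes unsold and every entrant must earn her outside option. We then keep the strategies and change the advertisers. All but one become advertisers with tiny valuations, for whom the same strategies are exactly optimal. The mechanism cannot distinguish the two markets, and the second has welfare ratio at most $\rho+O(1/N)$.

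The positive half of Theorem 1 is a short adaptation of GGT's recovery inequality. Our contributions are the barriers and the revenue theorem.

### 1.3. Extensions

**1.3.1. Removing outside options.** With correlated stochastic valuations, one QL advertiser with an outside option suffices. None is needed for rank-based mechanisms, which rank by bid and ignore zero bids when pricing. None is needed either for guarantees of the form "welfare is at least $\beta\cdot\mathrm{OPT}$ minus regret," which is the form GGT prove for learning dynamics (Theorem 2).

**1.3.2. Smoothness.** No single-item mechanism with nonnegative payments and free abstention improves the smoothness parameters of the first-price auction by more than $1/N$ (Proposition 1). This result does not need playability.

**1.3.3. Revenue.** GGT observe high GFP revenue in simulations and ask for equilibrium revenue bounds. We give one for large markets with positive outside options, independent valuations, and equally valuable ads. It is asymptotically optimal among finite anonymous mechanisms in each such market (Theorem 3).

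Our barriers do not cover general mechanisms when there are no outside options and only exact equilibria count. A mechanism that is not rank-based may beat $\rho$ there. Theorem 2 shows that its advantage cannot survive outside options.

### 1.4. Organization

Section 2 reviews related work, and Section 3 gives the model. Section 4 presents the main theorem, Section 5 the extensions, and Section 6 concludes. Complete proofs are in the e-companion.

## 2. Related Work

### 2.1. Closest Related Work

**Table 2. Closest welfare results**

| Paper | Mechanisms | Objectives | Price of anarchy |
|---|---|---|---|
| Liaw et al. (2023) | Anonymous, with monotone allocations and prices | VM | At most $1/2$ as $N\to\infty$, approximate equilibria |
| Deng et al. (2024) | Simultaneous first-price | QL and VM | $\rho$, mixed Nash equilibria |
| Colini-Baldeschi et al. (2026) | Simultaneous first-price | QL, VM, and intermediate | $\rho$, CCE |
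| GGT | GFP, GSP, VCG | QL and VM | $\rho$, $0$, $0$ |
| This paper | All playable | QL and VM, with outside options | At most $\rho+O(1/N)$, with $\rho$ attained by GFP |

Colini-Baldeschi et al. (2026) balance separate deviation bounds for each objective, as we do in Theorem 1(i). Treating a VM advertiser as a QL advertiser with inflated valuations is the Lagrangian method of Aggarwal et al. (2019).

### 2.2. Limits of Simple Mechanisms

Smooth mechanisms were introduced by Syrgkanis and Tardos (2013). Dütting and Kesselheim (2015) study which allocation rules admit smoothness proofs. Christodoulou et al. (2016) extend first-price lower bounds for simultaneous auctions to other rules in which the highest bid wins and payments depend on one's own bid. Roughgarden (2014) derives barriers for combinatorial auctions from communication complexity. Our barriers already hold for one slot and do not limit communication.

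### 2.3. Entry and Revenue Guarantees

Our entry games follow Levin and Smith (1994). The loss from uncoordinated entry is familiar from directed search (Burdett et al. 2001). Jehiel and Lamy (2015) study Poisson entry and show that an efficient auction maximizes revenue in a suitably selected equilibrium. Our benchmark $\Pi$ and the accounting in Theorem 3(ii) come from this literature. What we add is that GFP reaches $\Pi$ at *every* CCE, for any mix of objectives.

Hartline et al. (2014) bound equilibrium revenue through threshold bids, and Feldman et al. (2016) bound first-price revenue at CCE. Bergemann et al. (2019) and Zhang (2026) rank standard formats by their revenue guarantees across information structures, and both favor first-price. Those comparisons concern a fixed set of bidders.

## 3. Model

### 3.1. Sponsored Shopping with Outside Options

There are $N$ advertisers and $M$ slots with click-through rates (CTRs) $1=c_1\ge\dots\ge c_M\ge0$. Advertiser $n$ has $M$ ads with valuations $\mathbf v_n=(v_{n,1},\dots,v_{n,M})$. Showing her ad $j$ in slot $m$ gives her value $c_mv_{n,j}$. The valuation profile has a finitely supported, possibly correlated distribution, and she observes only $\mathbf v_n$. Valuations are *fixed* if this distribution is a point mass.

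Her valuations are *flat with scale $t$* if every $v_{n,j}$ equals $t/\sum_mc_m$. Her value is then $tx_n$, where her *share* $x_n$ is the fraction of the total CTR that she receives. Shares sum to at most one.

Advertiser $n$ also has an *outside option* $o_n\ge0$. Before observing valuations, she may *leave*, in which case she receives value $o_n$ and pays nothing.

### 3.2. Mechanisms

A *mechanism*, for given $N$ and CTRs, maps message profiles measurably to a lottery over assignments of ads to slots and to nonnegative payments. Every advertiser has a message $\bot$ ("no bid") that yields no slot and no payment. An advertiser who leaves sends $\bot$.

The messages available to advertiser $n$ may depend on $\mathbf v_n$ up to a positive factor. The mechanism may thus know the relative quality of her ads. It does not observe their scale, her objective, or her outside option.

Under GFP, a message other than $\bot$ is a bid vector $\alpha_n\mathbf v_n$ with multiplier $\alpha_n\ge0$. Submitted ads are ranked by bid, and each pays its bid per click. Ties follow a fixed priority order over advertisers, and then over ads. GSP and VCG use the same ranking. GSP charges per click the next lower bid of another advertiser, and VCG charges the externality. With flat valuations, we identify a bid with the amount $\alpha_nt$ offered for the whole page.

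**DEFINITION 1 (PLAYABLE MECHANISM).** An *entry game* is given by a set $S$ of advertisers, a scale $w>0$, a payoff $o\ge0$, and a probability $p\in(0,1]$. Each advertiser in $S$ is independently *available* with probability $p$, and everyone else sends $\bot$. An available advertiser, who does not see who else is available, either leaves for payoff $o$ or sends a message allowed for flat valuations, for payoff $wx_n-P_n$. Here $P_n$ is her payment. A mechanism is *playable* if each of its entry games has a mixed Nash equilibrium.

Mechanisms with finitely many messages are playable (Nash 1951). So are dominant-strategy mechanisms, GSP, and GFP (EC.1.1).

### 3.3. Objectives, Equilibria, and the Price of Anarchy

A pure strategy either leaves, or stays and maps the advertiser's valuations to messages. Given a distribution over strategy profiles that is independent of valuations, let $V_n$ be advertiser $n$'s expected value, including outside value. Let $P_n$ be her expected payment and $U_n\doteq V_n-P_n$. A QL advertiser maximizes $U_n$. A VM advertiser maximizes $V_n$ subject to the ROI constraint $P_n\le V_n$.

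As in GGT, the distribution is a *CCE* if it satisfies all ROI constraints and no advertiser gains from an independent randomized deviation. A VM advertiser's deviation must satisfy her ROI constraint. A *Nash equilibrium* (NE) is a CCE with independent strategies.

Write $\mathrm{Wel}\doteq\sum_nV_n$ and $\mathrm{Rev}\doteq\sum_nP_n$. A *plan* selects the advertisers who leave and then, at each valuation profile, assigns the slots optimally among the others. Let $\mathrm{OPT}$ be the largest expected welfare of a plan. For an optimal plan, let $V_n^*$ be advertiser $n$'s value. A subscript QL or VM sums a quantity over that population, so $\mathrm{OPT}=V^*_{\rm QL}+V^*_{\rm VM}$.

The PoA is the infimum of $\mathrm{Wel}/\mathrm{OPT}$ over instances and equilibria of the stated class. When all $o_n=0$, this is GGT's model with stochastic valuations, apart from the explicit message $\bot$.

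**EXAMPLE 1 (A SMALL OUTSIDE OPTION).** GGT show that VCG has PoA $1/2$ when dominated multipliers are excluded. Take one slot, a QL advertiser with valuation $1$ and outside option $\varepsilon$, and a VM advertiser with valuation $\varepsilon$. It is an equilibrium for the second to bid $2$ and the first to leave. No excluded multiplier is used, yet the welfare ratio is $2\varepsilon$.

## 4. Results

For $\lambda>0$ and $u\in(0,1]$, define
$$g(\lambda)\doteq\lambda(1-e^{-1/\lambda}),\qquad \phi(u)\doteq1-u+u\ln u=\max_{\kappa\ge0}\{1-e^{-\kappa}-\kappa u\}.$$
The function $g$ is increasing, and
$$g(\lambda)=\min_u\{u+\lambda\phi(u)\},\quad\text{with the minimum at }u=e^{-1/\lambda}.\tag{1}$$
Let $\rho\approx0.4569$ solve $g(1-\rho)=\rho$. By (1), $\rho=\min_u\frac{u+\phi(u)}{1+\phi(u)}$, which is the constant in GGT.

**THEOREM 1.** *Fix any $M$, any CTRs, and $\lambda\in[1/2,1]$, and allow outside options.*

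*(i) In every instance, every CCE of GFP satisfies $\mathrm{Wel}\ge g(\lambda)V^*_{\rm QL}+(1-\lambda)V^*_{\rm VM}$.*

*(ii) For $N\ge100$, every playable mechanism has an instance with fixed valuations and an NE such that $V^*_{\rm QL}>0$ and*
$$\mathrm{Wel}\le\Big(g(\lambda)+\frac{36}N\Big)V^*_{\rm QL}+(1-\lambda)V^*_{\rm VM}.\tag{2}$$

*In particular, taking $\lambda=1-\rho$, every playable mechanism $\mathcal M$ with $N\ge100$ satisfies*
$$\mathrm{PoA}_{\rm NE}(\mathcal M)-\frac{36}N\;\le\;\rho\;\le\;\mathrm{PoA}_{\rm CCE}(\mathrm{GFP}).$$

In the instance of part (ii), valuations are flat, the largest scale is exactly one, and $\mathrm{OPT}\in[1,2]$. The barrier therefore remains when the designer knows these facts.

**Proof Overview.** Part (i) applies GGT's recovery inequality to the advertisers who stay in the optimal plan. The others can secure their optimal values by leaving. Part (ii) has three steps, with $\bar u=e^{-1/\lambda}$.

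*An entry equilibrium.* Give every advertiser scale one and outside option $\bar u$, and make each available with probability $1/(N\bar u)$. The page cannot give all of them more than $\bar u$. Hence some advertiser $i$ is content to leave.

*A revenue bound for every mechanism.* If $\kappa$ advertisers enter on average, the page is sold with probability at most about $1-e^{-\kappa}$. Entrants keep at least $\kappa\bar u$. Revenue $R$ is therefore at most about $\phi(\bar u)$.

*Changing the advertisers.* Replace each paying advertiser other than $i$ by a VM advertiser with scale $O(1/N)$. We choose her scale and outside option so that her old entry probability and messages are optimal and her ROI constraint binds. The outside options of these advertisers then total about $R$. Welfare is about $\bar u+R$, while giving the page to $i$ yields about $1+R$. Equation (1) now gives (2). The full proof is in EC.2. □

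The function $\phi$ arises in GGT from integrating first-price deviations. Its second expression explains why GFP is optimal: $\phi(u)$ is also the largest surplus that uncoordinated entry can create.

## 5. Extensions

### 5.1. Removing Outside Options

A mechanism is *rank-based* if it has the messages and allocation rule of GFP and ignores zero bids when pricing. That is, an advertiser who bids zero pays nothing, and replacing her bid by $\bot$ changes no payment. This class includes GFP, GSP, VCG, all-pay rules, and their convex combinations. The *regret* of a QL advertiser is the supremum of her gains from deviating.

**THEOREM 2.** *Fix any $M$, any CTRs, $\lambda\in[1/2,1]$, $N\ge100$, and a playable mechanism. Each of the following holds in some instance with possibly correlated stochastic valuations and $V^*_{\rm QL}>0$.*

*(i) At most one advertiser has a positive outside option, she is QL, and some NE satisfies (2).*

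*(ii) There are no outside options, and in some profile of independent strategies everyone best responds except possibly one QL advertiser. Inequality (2) holds with her regret added to its left side.*

*(iii) Provided the mechanism is rank-based, there are no outside options and some NE satisfies (2).*

GGT bound the welfare of GFP under learning by $\rho\cdot\mathrm{OPT}$ minus QL regret and two VM error terms. Part (ii) shows that, for large $N$, no playable mechanism improves the constant $\rho$ while keeping coefficient one on regret. Part (iii) shows that changing only the payment rule does not help, even at exact equilibria.

**Proof Overview.** We move the slack of the VM advertisers onto the platform by adding queries on which only one advertiser has positive value. The mechanism may try to charge for those queries. However, a lone bidder's share is at most one, so it cannot grow appreciably at every scale. At a scale where it barely grows, her payment is negligible. In part (iii), the advertiser with the lowest equilibrium bid wins with it only when alone, so she can bid zero instead of leaving. See EC.3.1. □

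### 5.2. Smoothness

Consider a single item and QL bidders whose message sets do not depend on their values. A mechanism is *$(\beta,\mu)$-smooth* (Syrgkanis and Tardos 2013) if, for every valuation profile $v$, there are randomized deviations $a_n^*(v,a_n)$ such that every message profile $a$ satisfies
$$\sum_n\mathbb E\,u_n\big(a_n^*(v,a_n),a_{-n}\big)\ge\beta\,\mathrm{OPT}(v)-\mu\,\mathrm{Rev}(a),$$
where $u_n$ is bidder $n$'s utility. This implies a PoA of at least $\beta/\max\{1,\mu\}$. The first-price auction is $(g(\mu),\mu)$-smooth (Syrgkanis and Tardos 2013, de Keijzer et al. 2013).

**PROPOSITION 1.** *Let $\mu>0$. If a single-item mechanism for $N$ bidders, with nonnegative payments and the message $\bot$, is $(\beta,\mu)$-smooth, then $\beta\le g(\mu)+1/N$. Hence $\beta/\max\{1,\mu\}\le1-1/e+1/N$.*

**Proof Overview.** Each bidder independently plays, with probability $1/(1+N\mu)$, the deviation she would use if only she valued the item. Payments cancel when we add the smoothness inequalities. What remains is bounded by the probability that anyone bids. See EC.3.2. □

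### 5.3. Revenue in Large Markets

A *market* consists of finitely many classes. Class $k$ has an outside option $o_k>0$ and a finitely supported distribution $D_k$ of scales in $(0,\bar t\,]$. The *$r$-fold market* has $r$ advertisers of each class, with flat valuations and independent scales. Let $\tau\doteq\bar t/\min_ko_k$.

For $\kappa=(\kappa_k)\ge0$, draw an independent Poisson$(\kappa_k)$ number of advertisers from each class. Let $W(\kappa)$ be their expected largest scale, where an empty population contributes zero. Define
$$\Pi\doteq\max_{\kappa\ge0}\Big\{W(\kappa)-\sum_k\kappa_ko_k\Big\}.$$

**THEOREM 3.** *Fix a market and $r\ge1$.*

*(i) For every assignment of QL and VM objectives, every CCE of GFP in the $r$-fold market has $\mathrm{Rev}\ge\Pi-\bar t\tau/r$.*

*(ii) With all advertisers QL, every anonymous mechanism with finitely many messages has an NE with $\mathrm{Rev}\le\Pi+\bar t\tau^2/r$. The mechanism may depend on the market and on $r$.*

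*(iii) With all advertisers QL, GSP and VCG have an NE with zero revenue.*

For example, one class with scale one and outside option $0.1$ has $\Pi=\phi(0.1)\approx0.67$. Anonymity matters in part (ii), since a mechanism could admit one named advertiser and charge her almost $0.9$.

**Proof Overview.** In each class, some advertiser earns almost exactly her outside option. Her deviations limit how often the winning bid can be low. We integrate these limits over the equilibrium bid ranges of a first-price auction with Poisson participation, which gives $W(\kappa)$ minus the outside options. Conversely, a symmetric equilibrium has nearly Poisson entry, and its revenue cannot exceed the surplus of that entry. See EC.3.3. □

## 6. Conclusion

We compared GFP with broad classes of mechanisms and established the following.

- **Welfare.** With outside options, no playable mechanism improves on GFP's guarantee by more than $O(1/N)$.
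- **Payments and learning.** With stochastic valuations and no outside options, the same is true for rank-based mechanisms and for guarantees with coefficient one on regret.
- **Revenue.** In the large markets of Section 5.3, no finite anonymous mechanism has an asymptotically better revenue guarantee.

### 6.1. Managerial Insights

**Choice of mechanism.** A platform with many advertisers who can leave cannot materially raise its worst-case welfare by redesigning a first-price auction. Improvement requires something outside our model, such as verified information about individual advertisers, subsidies, or pricing that links different queries.

**Open questions.** Our barriers need both objectives, so the best guarantee with outside options and only QL advertisers remains open. So does the best revenue guarantee when an advertiser's ads differ in value.

# Electronic Companion

## EC.1. Preliminaries and Technical Lemmas

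### EC.1.1. Playable Mechanisms

If QL advertisers have dominant messages, an entry game reduces to the finite game of staying or leaving, which has an equilibrium. This covers VCG. It also covers GSP, which is a second-price auction for the page when valuations are flat.

For GFP, let $s=|S|$. If $o\ge w$, everyone leaves. If $o<w$ and $s=1$, the advertiser bids zero. Otherwise, let $q$ be the largest number in $(0,p]$ with $w(1-q)^{s-1}\ge o$. If $q=1$, everyone bids $w$. If $q<1$, each advertiser enters with overall probability $q$ and bids from the atomless distribution $H$ defined by
$$(w-b)\big(1-q+qH(b)\big)^{s-1}=w(1-q)^{s-1}.$$
Every bid in the support earns the right side, and higher bids earn less. The right side equals $o$ whenever $q<p$, so this is an equilibrium.

### EC.1.2. Entry Profiles

Fix $N\ge100$ and $\bar u\in[e^{-2},e^{-1}]$, and put $p\doteq1/(N\bar u)$. Then $p<8/N$ and $p/\bar u<55/N$.

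An *entry profile* consists of probabilities $q_n\in[0,p]$, message distributions $\sigma_n$, numbers $u_n\in[\bar u,1]$, and an advertiser $i$ with $u_i=\bar u$. Each advertiser $n$ independently plays $\sigma_n$ with probability $q_n$ and sends $\bot$ otherwise. We require:

> **(E)** Against the others' play, every message gives advertiser $n$ an expected share minus payment of at most $u_n$. If $q_n>0$, then $\sigma_n$ gives exactly $u_n$.

Let $z_n$ and $d_n$ be her unconditional expected share and payment, and let $R\doteq\sum_nd_n$. Then
$$z_n-d_n=q_nu_n,\qquad d_n\le z_n\le p,\qquad R\le\sum_nz_n\le1.\tag{EC.1}$$

**LEMMA EC.1.** *Every playable mechanism has an entry profile. Every entry profile satisfies $R\le\phi(\bar u)+3/N$.*

*Proof.* Take an equilibrium of the entry game with all advertisers, $w=1$, $o=\bar u$, and availability $p$. Let $q_n$ be the probability that $n$ is available and stays. Let $\sigma_n$ be her message distribution in that event, and let $u_n\in[\bar u,1]$ be her payoff conditional on being available. Property (E) follows from equilibrium.

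If every $u_n$ exceeded $\bar u$, no available advertiser would leave. Then $\sum_nz_n\ge p\sum_nu_n>Np\bar u=1$, which is impossible. Hence some $u_i$ equals $\bar u$.

Now take any entry profile. Slots are allocated only if someone enters, so (EC.1) gives
$$R\le1-\prod_n(1-q_n)-\bar u\sum_nq_n.$$
Put $\kappa=\sum_nq_n/(1-p)$. We have $1-q_n\ge e^{-q_n/(1-q_n)}\ge e^{-q_n/(1-p)}$ and $\bar u(1-p)=\bar u-1/N$. Therefore
$$R\le1-e^{-\kappa}-(\bar u-1/N)\kappa\le\phi(\bar u-1/N).$$
Finally, $|\phi'(u)|=|\ln u|<3$ on $[e^{-2}-0.01,1]$. □

### EC.1.3. A Test for Best Responses

**LEMMA EC.2.** *Fix the others' strategies and $t\in(0,1)$. Suppose that advertiser $n$'s strategy maximizes $V_n/t-P_n$. If $V_n=P_n$, it is a best response for a VM advertiser. If $P_n=0$, it is a best response for a QL advertiser.*

*Proof.* Let a randomized deviation give value $V'$ and payment $P'$. In the first case, if $P'\le V'$, then
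$$(1/t-1)V'\le V'/t-P'\le V_n/t-P_n=(1/t-1)V_n.$$
In the second case, $V'-P'\le t(V'/t-P')\le V_n=U_n$. □

## EC.2. Proofs for Section 4

### EC.2.1. Proof of Theorem 1(i)

Fix valuations and multipliers $\alpha$, with $\alpha_n=0$ for advertisers who send $\bot$. For $a>0$, let $V_n(a,\alpha_{-n})$ be the value that $n$ obtains with multiplier $a$. For any assignment $\mathbf x$ and targets $\bar\alpha_n\ge0$,
$$\sum_n\bar\alpha_nV_n(\mathbf x)\le\mathrm{Rev}(\alpha)+\sum_n\int_0^{\bar\alpha_n}V_n(a,\alpha_{-n})\,da.\tag{EC.2}$$

This is the recovery inequality of GGT (their Lemma EC.1(i)). They state it for the optimal assignment, and their argument covers every $\mathbf x$, as follows. Revenue equals $\max_{\mathbf x'}\sum_n\alpha_nV_n(\mathbf x')$. Its slope in $\alpha_n$ is almost everywhere $n$'s acquired value, which is nonincreasing in the other multipliers. Raise the multipliers one at a time to $\max\{\alpha_n,\bar\alpha_n\}$. Step $n$ adds at most the $n$th integral, and the final revenue is at least the left side.

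Now fix a CCE. Staying and always using a multiplier $a\in(0,1)$ costs $a$ times the acquired value, so it satisfies ROI. Hence $\mathbb E[V_n(a,\alpha_{-n})]$ is at most $U_n/(1-a)$ for a QL advertiser and at most $V_n$ for a VM advertiser.

Let $\mathcal Q$ and $\mathcal V$ be the QL and VM advertisers who stay in the optimal plan. Apply (EC.2) to the plan's assignment, with target $1-e^{-1/\lambda}$ on $\mathcal Q$, target $(1-\lambda)/\lambda\le1$ on $\mathcal V$, and target zero elsewhere. Taking expectations and multiplying by $\lambda$ gives
$$g(\lambda)\sum_{\mathcal Q}V_n^*+(1-\lambda)\sum_{\mathcal V}V_n^*\le\lambda\,\mathrm{Rev}+\sum_{\mathcal Q}U_n+(1-\lambda)\sum_{\mathcal V}V_n.$$
An advertiser who leaves in the plan has $V_n^*=o_n$. She can deviate by leaving, so $U_n\ge o_n$ if she is QL and $V_n\ge o_n$ if she is VM. Since $g(\lambda)\le1$, adding these advertisers yields
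$$g(\lambda)V^*_{\rm QL}+(1-\lambda)V^*_{\rm VM}\le\lambda\,\mathrm{Rev}+U_{\rm QL}+(1-\lambda)V_{\rm VM}.$$
The ROI constraints give $\lambda\,\mathrm{Rev}\le P_{\rm QL}+\lambda V_{\rm VM}$, so the right side is at most $\mathrm{Wel}$. □

### EC.2.2. Proof of Theorem 1(ii)

Take an entry profile for $\bar u=e^{-1/\lambda}$. Lemma EC.1 and (1) give
$$\bar u+\lambda R\le g(\lambda)+3/N.\tag{EC.3}$$

*Instance.* Advertiser $n$ has fixed flat valuations with scale $t_n$ and outside option $o_n=t_nu_n$.

- Advertiser $i$ is QL, with $t_i=1$.
- If $n\ne i$ and $d_n>0$, she is VM, with $t_n=d_n/(u_n+d_n)\le p/\bar u<55/N$.
- If $n\ne i$ and $d_n=0$, she is QL, with $t_n=1/N^2$.

Independently, each advertiser stays and plays $\sigma_n$ with probability $q_n$, and leaves otherwise. There is no availability restriction in this instance.

*Equilibrium.* Leaving gives $V_n/t_n-P_n=u_n$. By (E), no message gives more, and $\sigma_n$ gives the same whenever it is used. Each prescribed strategy therefore maximizes $V_n/t_n-P_n$. In particular, advertiser $i$ best responds. By (EC.1),
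$$V_n=t_n\big[(1-q_n)u_n+z_n\big]=t_n(u_n+d_n),\qquad P_n=d_n.$$
Every VM advertiser thus has $V_n=d_n=P_n$, and every QL advertiser other than $i$ has $P_n=0$. By Lemma EC.2, the profile is an NE.

*Welfare.* Advertiser $i$ has value $\bar u+d_i$, and each other QL advertiser has value at most $1/N^2$. Hence $\mathrm{Wel}\le\bar u+R+1/N$.

*Optimum.* Every $n\ne i$ has $t_n<0.55<1-\bar u$. The optimal plan therefore gives the page to $i$ and lets everyone else leave. Thus $V^*_{\rm QL}\ge1$. A VM advertiser has $o_n=(1-t_n)d_n$, so
$$V^*_{\rm VM}\ge(1-55/N)(R-d_i)\ge R-63/N.$$
Using $1-\lambda\le1/2$ and (EC.3),
$$\mathrm{Wel}-(1-\lambda)V^*_{\rm VM}\le\bar u+\lambda R+33/N\le g(\lambda)+36/N.$$
Since $V^*_{\rm QL}\ge1$, this proves (2). □

## EC.3. Proofs for Section 5

### EC.3.1. Proof of Theorem 2

We first find a scale at which a lone advertiser pays very little.

**LEMMA EC.3.** *In a playable mechanism, each advertiser $n$ has a scale $w_n\ge N^2$ and a message $a_n$ with the following property. When all others send $\bot$, the message $a_n$ maximizes $w_nx_n-P_n$, and its payment $\pi_n$ is at most $2w_n/N^2$.*

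*Proof.* Let $w^j=N^{2j}$ for $j=0,\dots,N^2$. The entry game with $S=\{n\}$, $o=0$, and $p=1$ supplies an optimal message at scale $w^j$. Let $y^j$ be its share and $\pi^j$ its payment. Comparison with $\bot$ gives $\pi^j\le w^j$.

The increments $y^j-y^{j-1}$ sum to at most one, so one of them is at most $1/N^2$. For that $j$, optimality at scale $w^j$ gives
$$\pi^j\le w^j(y^j-y^{j-1})+\pi^{j-1}\le2w^j/N^2.\qquad\square$$

Next, we show that in a rank-based mechanism a zero bid can replace leaving.

**LEMMA EC.4.** *A playable rank-based mechanism has an entry profile with two further properties. A zero bid gives advertiser $i$ expected share exactly $\bar u$. Moreover, if she bids zero whenever she would have sent $\bot$, then (E) still holds and $z_n,d_n$ are unchanged for every $n\ne i$.*

*Proof.* Let $q=1-\bar u^{1/(N-1)}$. Then
$$q\le\frac{\ln(1/\bar u)}{N-1}\le\frac{1-\bar u}{(N-1)\bar u}\le p.$$
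Take an equilibrium of the entry game with all advertisers, $w=1$, $o=0$, and availability $q$. Define $\sigma_n$ and $u_n$ as in Lemma EC.1. A zero bid is free and wins the page when nobody else is available, which has probability $\bar u$. Hence $u_n\ge\bar u>0$, every available advertiser bids, and $q_n=q$.

Let $\underline b$ be the smallest point in the union of the supports of the $\sigma_n$. There are two cases.

- *Some $\sigma_n$ has an atom at $\underline b$.* Let $i$ have the lowest priority among advertisers with such an atom. The bid $\underline b$ is a best response for her. Almost surely, it wins nothing when another advertiser is available. Thus $u_i\le\bar u$.
- *No $\sigma_n$ has an atom at $\underline b$.* Let $i$ have $\underline b$ in her support. She has best responses $b\downarrow\underline b$. Their shares are at most $\prod_{n\ne i}\big(1-q+q\,\sigma_n([0,b])\big)$, which tends to $\bar u$. Again $u_i\le\bar u$.

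So $u_i=\bar u$, and we have an entry profile. Her zero bid is free, so its share lies between $\bar u$ and $u_i$ and therefore equals $\bar u$.

Now replace her $\bot$ by a zero bid. This does not affect the share or payment of any positive bid by another advertiser. It can only reduce the share of another zero bid, which remains free. If $\sigma_n$ has an atom at zero for some $n\ne i$, then $\underline b=0$ and $n$ has priority over $i$. Her zero bid is then unaffected too. □

*Proof of Theorem 2.* Let $y_n$ be the share obtained by the message $a_n$ of Lemma EC.3.

Suppose first that some $y_n<1/4$. Make advertiser $n$ QL with scale $w_n$, give everyone else zero valuations, and set all outside options to zero. It is an NE for her to send $a_n$ and for the others to send $\bot$. Its welfare is below $V^*_{\rm QL}/4$, while $g(\lambda)\ge g(1/2)>1/4$. All three parts follow.

We may therefore assume that every $y_n\ge1/4$. Then
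$$s_n\doteq\frac{w_ny_n}N-\pi_n\quad\text{satisfies}\quad0<\Big(1-\frac8N\Big)\frac{w_ny_n}N\le s_n\le\frac{w_n}N.\tag{EC.4}$$

*Instance.* Take an entry profile for $\bar u=e^{-1/\lambda}$, using Lemma EC.4 for part (iii). Advertiser $i$ is QL. Each $n\ne i$ has no outside option, and she receives an objective, a scale $t_n$, and a weight $h_n$ as follows.

| Case | Objective | $t_n$ | $h_n$ |
|---|---|---|---|
| $d_n=0$ | QL | $1/N$ | $0$ |
| $0<d_n\le z_n/N$ | VM | $d_n/z_n$ | $0$ |
| $d_n>z_n/N$ | VM | $1/N$ | $(d_n-z_n/N)/s_n$ |

Let $Z=1+\sum_{n\ne i}h_n$. All valuations are flat, and there are two kinds of query.

- With probability $1/Z$, the query is *contested*. Advertiser $i$ has scale one. Each $n\ne i$ independently has scale $t_n$ with probability $q_n$, and scale zero otherwise.
- With probability $h_n/Z$, the query is *captive to $n$*. She has scale $w_n/N$, and everyone else has scale zero.

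Since $t_n<1<w_n/N$, an advertiser with positive valuations knows which kind of query she faces.

*Strategies.* Everyone sends $\bot$ at scale zero. Advertiser $n\ne i$ plays $\sigma_n$ at scale $t_n$ and $a_n$ at scale $w_n/N$. With probability $q_i$, advertiser $i$ stays and plays $\sigma_i$ on contested queries. With the remaining probability she acts as follows.

- In part (i), she has outside option $\bar u/Z$ and leaves.
- In part (ii), she has no outside option and sends $\bot$.
- In part (iii), she has no outside option and bids zero on contested queries.

*Incentives of $n\ne i$.* Dividing her valuations by $t_n$ gives her scale one on contested queries where she has positive value, and scale $w_n$ on her captive queries. On the former she faces the entry profile, modified as in Lemma EC.4 in part (iii). On the latter she is alone. By (E) and Lemma EC.3, her strategy maximizes $V_n/t_n-P_n$. Furthermore,
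$$ZV_n=t_nz_n+h_nw_ny_n/N,\qquad ZP_n=d_n+h_n\pi_n.$$
In the first case of the table, $P_n=0$. In the other two, $Z(V_n-P_n)=t_nz_n-d_n+h_ns_n=0$. By Lemma EC.2, she best responds.

*Incentives of $i$.* By (E), staying gives her utility at most $\bar u/Z$. In parts (i) and (iii), her strategy attains $\bar u/Z$, so the profile is an NE. Her value satisfies
$$ZV_i=z_i+(1-q_i)\bar u=\bar u+d_i.$$
In part (ii), her value is $z_i/Z$ and her regret is at most $(1-q_i)\bar u/Z$. Their sum is at most $(\bar u+d_i)/Z$.

*Welfare.* In the three cases of the table, $ZV_n$ is respectively $z_n/N$, $d_n$, and at most $d_n/(1-8/N)\le(1+9/N)d_n$. The last bound uses (EC.4). Hence
$$Z\cdot\mathrm{Wel}\le\bar u+R+10/N,$$
where in part (ii) we add the regret to $\mathrm{Wel}$.

*Optimum.* Since $\bar u+1/N<1$, the optimal plan gives contested queries to $i$ and captive queries to their owners. Thus $ZV^*_{\rm QL}=1$. By (EC.4),
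$$ZV^*_{\rm VM}=\sum_{n\ne i}\frac{h_nw_n}N\ge\sum_{n\ne i}h_ns_n\ge\sum_{n\ne i}\Big(d_n-\frac{z_n}N\Big)\ge R-\frac9N.$$
Together with (EC.3), these bounds give
$$Z\big(\mathrm{Wel}-(1-\lambda)V^*_{\rm VM}\big)\le\bar u+\lambda R+15/N\le g(\lambda)+18/N.$$
Dividing by $Z$ proves (2). □

### EC.3.2. Proof of Proposition 1

Let $v$ give value one to bidder $n$ and zero to the others, and put $\sigma_n=a_n^*(v,\bot)$. The other bidders have nonpositive utility under any deviation. Smoothness therefore gives, for every $a_{-n}$,
$$\mathbb E\big[(x_n-P_n)(\sigma_n,a_{-n})\big]\ge\beta-\mu\,\mathrm{Rev}(\bot,a_{-n}).\tag{EC.5}$$

Let each bidder independently play $\sigma_n$ with probability $q=1/(1+N\mu)$ and send $\bot$ otherwise. Let $R$ be the expected revenue. It is finite by induction on the set of active bidders, because (EC.5) bounds each active bidder's expected payment in terms of the expected revenue without her.

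Payments are nonnegative, so $R\ge(1-q)\,\mathbb E[\mathrm{Rev}(\bot,a_{-n})]$ for every $n$. Average (EC.5) over $a_{-n}$, multiply by $q$, and sum over $n$:
$$\sum_n\mathbb E[x_n]-R\ge Nq\beta-\frac{Nq\mu}{1-q}R=Nq\beta-R.$$
It follows that
$$\frac{\beta}{\mu+1/N}=Nq\beta\le1-(1-q)^N=1-\Big(1+\frac1{N\mu}\Big)^{-N}\le1-e^{-1/\mu}.$$
Hence $\beta\le g(\mu)+1/N$. The last claim follows because $g(\mu)/\max\{1,\mu\}$ is largest at $\mu=1$. □

### EC.3.3. Proof of Theorem 3

**LEMMA EC.5.** *Let $T\ge0$ be a random variable, and let $u(t)\doteq\sup_{0\le b\le t}(t-b)\Pr(T<b)$. Fix $0<t_1<\dots<t_J$ and $\Lambda_1,\dots,\Lambda_J\ge0$. Let $W$ be the expected largest scale in a population with an independent Poisson$(\Lambda_j)$ number of members of each scale $t_j$. Then*
$$\mathbb E[T]+\sum_j\Lambda_ju(t_j)\ge W.$$

*Proof.* Put $t_0=0$. For $j=0,\dots,J$, define
$$G_j=\exp\Big(-\sum_{l>j}\Lambda_l\Big),\qquad\omega_j=\sum_{l=1}^j(t_l-t_{l-1})G_{l-1},\qquad b_j=t_j-\frac{\omega_j}{G_j}.$$
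Then $b_0=0$ and $b_J=\sum_j(t_j-t_{j-1})(1-G_{j-1})=W$. The definition of $\omega_j$ also gives $t_j-b_{j-1}=\omega_j/G_{j-1}$. Thus $b_{j-1}\le b_j<t_j$, and
$$\int_{b_{j-1}}^{b_j}\Pr(T<b)\,db\le u(t_j)\ln\frac{t_j-b_{j-1}}{t_j-b_j}=u(t_j)\ln\frac{G_j}{G_{j-1}}=\Lambda_ju(t_j).$$
Sum over $j$ and use $\mathbb E[T]\ge\int_0^{b_J}\Pr(T\ge b)\,db$. □

*Proof of Theorem 3.* *Part (i).* The objective defining $\Pi$ is continuous, equals zero at $\kappa=0$, and is negative when $\sum_k\kappa_k>\tau$. It therefore has a maximizer $\kappa$ with $\sum_k\kappa_k\le\tau$.

Fix a CCE. Let $T$ be the highest bid for the page, or zero if nobody bids. Then $\mathrm{Rev}=\mathbb E[T]$. Let $Y_n$ be $U_n$ for a QL advertiser and $V_n$ for a VM advertiser. Leaving is a feasible deviation, so $Y_n\ge o_n$. The total value on the platform is at most $\bar t$, so $\sum_n(Y_n-o_n)\le\bar t$. Each class $k$ therefore has a member $n$ with $Y_n\le o_k+\bar t/r$.

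This advertiser may stay and bid any $b(t)\in[0,t]$ at scale $t$, which satisfies ROI. The highest opposing bid is independent of her scale and never exceeds $T$. A bid $b$ thus wins the page with probability at least $\Pr(T<b)$. Her value from the deviation is at least her utility from it, so for either objective,
$$\mathbb E_{t\sim D_k}[u(t)]\le Y_n\le o_k+\bar t/r.$$
Apply Lemma EC.5 with $\Lambda_j=\sum_k\kappa_kD_k(\{t_j\})$ to obtain
$$\mathrm{Rev}\ge W(\kappa)-\sum_k\kappa_k(o_k+\bar t/r)\ge\Pi-\bar t\tau/r.$$

*Part (ii).* The game is finite and invariant under permutations within each class. It therefore has an NE in which members of a class use the same strategy (Nash 1951, Theorem 2). Let $q_k$ be their probability of staying, and put $\kappa_k=rq_k$.

Each member of class $k$ has utility at least $o_k$. Her expected value on the platform thus exceeds her payment by at least $q_ko_k$. Summing over advertisers,
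$$0\le\mathrm{Rev}\le\mathbb E[\text{largest scale among those who stay}]-\sum_k\kappa_ko_k.$$
In particular, $\sum_k\kappa_k\le\tau$. Decisions to stay are independent across advertisers and independent of scales. The total variation distance between Binomial$(r,q_k)$ and Poisson$(\kappa_k)$ is at most $rq_k^2=\kappa_k^2/r$ (Le Cam 1960). The expectation above is therefore at most $W(\kappa)+\bar t\tau^2/r$, which gives $\mathrm{Rev}\le\Pi+\bar t\tau^2/r$.

*Part (iii).* If every class has $\mathbb E_{D_k}[t]\le o_k$, it is an NE for everyone to leave. Otherwise, let one member of a class with $\mathbb E_{D_k}[t]>o_k$ stay and always bid $\bar t$, and let all others leave. She receives the page for free, which is her best outcome. Anyone else would pay $\bar t$ to win it and so prefers leaving. Revenue is zero in both cases. □
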